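\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\neigh}[1]{\mathcal N_{#1}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\begin{document}

\title{Exact Average Consensus under Unknown Bounded Exogenous Noise
by Private Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus when every link adds its own bounded noise, of unknown
magnitude and with no statistical structure. Deterministic schemes cannot
guarantee exact agreement in this setting. We show that private coin
tosses remove the error altogether, provided that the noise is independent
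of the coins and that the nodes share a time base and know their own
states. One protocol with ternary controls drives the states almost surely
to the exact initial average on every strongly connected digraph, with an
error that is eventually below $t^{-1/2}\log^7 t$. It uses no identifiers,
no shared keys and no bound on the network size or the noise. However
large the noise is, each node stays within $2\eps$ of the segment joining
its initial value to the average with probability at least $1-\eps$, where
$\eps$ is a design parameter. In this model strong connectivity is
necessary, and the exponent $1/2$ is optimal. On undirected graphs, a
slower variant also converges when the noise reacts to the network with a
short lag. The constants involved are large, and the results concern what
is achievable in principle.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus} algorithms let the nodes of a network agree on
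a value by repeatedly reading the states of their neighbors. When the
readings are noisy, the nodes may fail to agree, and their states may
wander far from the initial data. Both effects can be averaged out if the
noise has zero mean. If the noise is only known to be bounded, a biased
link looks like a neighbor that disagrees, and an error that grows with
the noise is usually accepted as unavoidable.

This paper shows that the error can be avoided if the nodes toss coins
that the noise does not see. We determine the networks on which this is
possible and the best exponent for the rate of convergence.
\smallskip

\emph{Literature review}

For zero-mean noise, decreasing gains give almost sure consensus
\cite{HM,KM,RW}. The limit is in general random, and methods for recovering
the initial average are reviewed in \cite{survey}.

For unknown-but-bounded noise, \cite{GG,SJ} bound the disagreement in terms
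of the noise magnitude. Dead zones also keep the states bounded, if that
magnitude is known \cite{BGP}. Our starting point is the work of Shi, Tesi
and De Persis \cite{STD}, who dispense with this knowledge by adding
state-dependent thresholds to the ternary scheme of \cite{DF}. Their bounds
on the disagreement and on the states grow linearly with the noise and with
the node degrees. They observe that the difficulty lies in the absence of
statistical structure, and they single out the node-to-node error for
further study. The scheme in \cite{sat} keeps the states near prescribed
intervals, again with a disagreement bound that is linear in the noise.
Exact consensus is obtained in \cite{bias} for constant sensor biases, with
the help of an error-free communication network.

The idea that random probing defeats arbitrary noise independent of the
probe is well established in estimation \cite{Gran}. It has been combined
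with consensus for tracking with bounded error \cite{GEIJ}, and it
underlies watermarking in control \cite{MS}. In these methods the probe is
known to the agent that processes the measurement. In our problem the
sender and the receiver have no randomness in common.

This obstacle is familiar from arbitrarily varying channels \cite{BBT}.
With a shared key, one can communicate below the power of a jammer
\cite{HN}. Without it, the one-way capacity is zero once the jammer is as
strong as the sender, because it can imitate the sender \cite{CN}. A
reliable side path can supply the key \cite{KK}. For a two-way channel whose
jammer observes the signals, see \cite{ZVJ}. Key establishment under jamming
is also the purpose of uncoordinated frequency hopping \cite{UFH}. In
consensus no path is reliable and the signals must vanish as the states
converge, so the noise may exceed them on every link by an unbounded factor.
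\smallskip

\emph{Summary of contributions}

We keep the integrator dynamics and the ternary controls of \cite{STD},
and the assumption that each node knows its own state. The nodes have a
common time base and private coins. The noise may differ from link to link
and is \emph{exogenous}, that is, independent of the coins.

We prove that almost sure consensus under every such bounded noise is
possible if and only if the graph is strongly connected. On these graphs a
single protocol reaches the exact average, so that the node-to-node error
tends to zero. Its rate is $t^{-1/2}$ up to logarithmic factors, and no
averaging protocol has a better exponent. With high probability, the
excursions of a given node obey a bound that depends on neither the noise
nor the graph. For undirected graphs we also treat noise that reacts to the
network with a lag, at the rate $t^{-1/4}$ up to logarithmic factors.

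Besides random probing and spread-spectrum signalling, the protocol borrows
random challenges from authentication \cite{NS} and random identifiers from
anonymous computing \cite{IR}. The new elements are a linear echo that
delivers keys around directed cycles, and a verification step that lets all
nodes switch this echo off. Unlike the scheme in \cite{STD}, the protocol
is time-triggered, and its guarantees are probabilistic.

Section~\ref{sec:frame} gives the model and Section~\ref{sec:scheme} the
protocol, which is analyzed in Section~\ref{sec:noisy}.
Section~\ref{sec:limits} contains the converse results, and
Section~\ref{sec:react} deals with reactive noise.
Section~\ref{sec:concl} concludes. Delays are treated in the Appendix.

\subsection{Notation}

Let $G=(I,E)$ be a directed graph without self-loops, with
$I=\{1,\dots,n\}$ and $n\ge2$. A link $(j,i)\in E$ means that $i$ reads $j$.
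We write $\neigh{i}=\{j:(j,i)\in E\}$, $d_i=|\neigh{i}|$ and
$d_{max}=\max_i d_i$. The graph is undirected if $E$ is symmetric. The
Euclidean norm is $|\cdot|$, the supremum norm of a vector or function is
$|\cdot|_\infty$, and $\one$ is the vector of ones. We set
\[
x_*:=\frac1n\sum_{i\in I}x_i(0),\qquad \chi_0:=|x(0)|_\infty .
\]

\section{Framework and Outline of the Main Results}\label{sec:frame}

\subsection{Network dynamics}

The nodes obey
\begin{equation}\label{eq:model}
\dot x_i=u_i,\qquad z_{ij}=x_j+w_{ij},\quad j\in\neigh{i},
\end{equation}
where $x_i,u_i\in\mathbb R$ and $w_{ij}$ is the noise on link $(j,i)$. We
write $\delta:=|w|_\infty$. The main model of \cite{STD} is the special
case in which $G$ is undirected and $w_{ij}$ does not depend on $i$.

Time is divided into \emph{slots} $[k,k+1)$, $k=0,1,\dots$, common to all
nodes. In slot $k$, node $i$ reads the signals $z_{ij}$ once, at an instant
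$t^i_k\in[k+\frac12,k+1)$. These instants are arbitrary but fixed in
advance. A node can tell its incoming links apart, and there is no other
means of communication.

Node $i$ owns a sequence $\xi_i$ of fair coin tosses, and all tosses in the
network are independent. A \emph{protocol} gives each node a measurable
rule that determines a locally integrable input $u_i(t)$ from $t$,
$x_i(0)$, $\xi_i$ and the readings taken by that node up to time $t$. The
trajectories are then continuous and uniquely defined. The protocol is
\emph{deterministic} if it ignores the coins.

A protocol \emph{achieves robust consensus} on $G$ if, for every $x(0)$ and
every bounded deterministic $w$, the states converge almost surely to a
common limit in $[\min_i x_i(0),\max_i x_i(0)]$. The signal $w$ may be
chosen with full knowledge of $G$, $x(0)$ and the protocol. By Fubini's
theorem, the property extends to every random noise that is almost surely
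bounded and independent of the coins. For the same reason we take $w$ to be
deterministic unless stated otherwise.

\subsection{Outline of the main results}

Let $G$ be strongly connected. The protocol has a parameter
$\eps\in(0,\frac14]$. For every noise and each node $i$, with probability at
least $1-\eps$,
\begin{equation}\label{eq:tube}
\min\{x_i(0),x_*\}-2\eps\le x_i(t)\le\max\{x_i(0),x_*\}+2\eps
\end{equation}
for all $t\ge0$ (Theorem~\ref{thm:drift}). For every bounded noise, $x(t)$
converges almost surely to $x_*\one$ (Theorem~\ref{thm:conv}). With one
choice of the block lengths, almost surely
\begin{equation}\label{eq:rate}
|x(t)-x_*\one|_\infty\le\frac{\log^7t}{\sqrt t}
\quad\text{for all large }t .
\end{equation}
The noise and the graph affect only the time from which \eqref{eq:rate}
holds. Other choices give any exponent below $1/2$, together with a
polynomial bound on the transient for undirected graphs
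(Corollary~\ref{cor:rate}). The protocol has the following features.
\begin{enumerate}
\item[(i)] All nodes run the same rule, with $u_i\in\{-1,0,1\}$.
\item[(ii)] It uses no bound on $\delta$, $n$ or $\chi_0$.
\item[(iii)] It uses no identifiers, out-degrees or shared randomness.
\end{enumerate}

Conversely, robust consensus is impossible for deterministic protocols and
on graphs that are not strongly connected (Theorem~\ref{thm:nec}). No
averaging protocol can guarantee a square-summable error
(Theorem~\ref{thm:lower}). Both converses use link-dependent noise.

\section{Randomized Coordination with Verified Carriers}\label{sec:scheme}

A bounded signal can be large at only a few of many orthogonal frequencies.
A faint message on a randomly chosen frequency, the \emph{carrier}, is thus
likely to arrive intact. However, the receiver must first learn the
carrier, and the noise can imitate any announcement of it. What the noise
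cannot imitate is an answer to the receiver's own coins. We use this fact
twice: to deliver the carriers, and to check that they are genuine.

\subsection{Epochs, blocks and waveforms}

The protocol runs in consecutive \emph{epochs} $m=m_0,m_0+1,\dots$, starting
at $t=0$, where $m_0:=\max\{80,\lceil1/\eps\rceil\}$. Fix integers $L_m$
with $12\log_2m\le L_m\le m$, which exist because $m\ge80$. Let
\begin{equation}\label{eq:param}
N_m:=2^{L_m},\qquad a_m:=\frac{m^5}{\sqrt{N_m}}\le\frac1m\le\eps .
\end{equation}
We drop the index $m$ when the epoch is clear.

A \emph{waveform} is a real function on $\{0,1\}^L$. The Walsh functions
$h_f(s):=(-1)^{f\cdot s}$, $f\in\{0,1\}^L$, are an orthonormal basis for the
inner product $\ip{v}{y}:=N^{-1}\sum_sv(s)y(s)$. Hence
$\sum_f\ip{\omega}{h_f}^2\le|\omega|_\infty^2$ for every waveform $\omega$.
If $\omega$ is fixed, $f$ is uniform and $\alpha>0$, Markov's inequality
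gives
\begin{equation}\label{eq:markov}
\Prob\big(|\ip{\omega}{h_f}|\ge\alpha\big)
\le\frac{|\omega|_\infty^2}{N\alpha^2}.
\end{equation}

Node $j$ keeps a \emph{base point} $b_j$, initially $x_j(0)$, which changes
only at the end of an epoch. A \emph{block} consists of $N$ consecutive
pairs of slots, indexed by $s\in\{0,1\}^L$. To \emph{play} a waveform $v_j$
with $|v_j|_\infty\le\eps$, node $j$ goes to $b_j+v_j(s)$ in the first slot
of pair $s$ and to $b_j-v_j(s)$ in the second. In each slot it moves at unit
speed and then rests. A move takes at most $2\eps\le\frac12$ time units, so
it ends before the node is read.

Node $i$ takes half the difference of its two readings in each pair. It
thereby receives from $j$ the waveform
\begin{equation}\label{eq:block}
y_{ij}=v_j+\omega_{ij},\qquad|\omega_{ij}|_\infty\le\delta .
\end{equation}
The waveform $\omega_{ij}$ changes from block to block, but it is determined
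by $w$ and does not depend on the coins.

\subsection{Control action}

For each epoch $m$, node $i$ draws a \emph{probe} $g_i^m$ and a carrier
$f_i^m$ in $\{0,1\}^{L_m}$, and a \emph{tag} $\theta_i^m\in\{0,1\}^m$. All
are uniform and independent. For each $j\in\neigh{i}$ it forms an estimate
$\varphi_{ij}^m$ of $f_j^m$. A node enters an epoch either \emph{locked} or
\emph{unlocked}, and all nodes start unlocked. An epoch has four stages.
\smallskip

\emph{Stage 1: Acquisition ($m+L$ blocks).}
A locked node plays $0$ throughout and keeps the estimates
$\varphi^m_{ij}$ that it obtained in the previous epoch.

An unlocked node plays $v_i^0,\dots,v_i^{m-1}$ in the first $m$ blocks.
Here $v_i^0:=\eps h_{g_i}$ and
\begin{equation}\label{eq:relay}
v_i^{r+1}:=\gamma_i^r\,\bar y_i^r,\qquad
\gamma_i^r:=\frac{\eps}{\max\{\eps,|\bar y_i^r|_\infty\}},
\end{equation}
where $\bar y_i^r$ is the mean of the $d_i$ waveforms received while playing
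$v_i^r$. The node then forms the echo
\begin{equation}\label{eq:echo}
V_i:=\sum_{r=0}^{m-1}2^{-r-1}v_i^r,\qquad|V_i|_\infty\le\eps .
\end{equation}
In the next $L$ blocks it sends the bits of $f_i$, playing $(-1)^\beta V_i$
for the bit $\beta$. On link $(j,i)$ it decodes $0$ if
$\ip{y_{ij}}{h_{g_i}}>0$, and $1$ otherwise. The decoded word becomes
$\varphi_{ij}^m$.
\smallskip

In Stages 2 and 3, every node $i$ sends a bit $\beta$ by playing
$(-1)^\beta a\,h_{f_i}$. On link $(j,i)$ it decodes $0$ if
$\ip{y_{ij}}{h_{\varphi_{ij}}}>0$, and $1$ otherwise. Each node has an
\emph{alarm}, which is off at the start of Stage 2. Once raised, it stays
on for the rest of the epoch.
\smallskip

\emph{Stage 2: Exchange ($3m^3+L_{m+1}$ blocks).}
A \emph{record} is a pair formed by a tag and a value in
$2^{-m}\mathbb Z\cap[-m,m]$, and fits in $3m$ bits. Fix an encoding of the
nonempty sets of at most $m$ records by words of $3m^2$ bits. Unused words
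are decoded as one fixed set of this kind.

Let $S_i^0$ contain only the record of node $i$, which consists of
$\theta_i$ and an admissible value nearest to $x_i(0)$. In round
$r=1,\dots,m$, node $i$ sends $S_i^{r-1}$. It defines $S_i^r$ as the union of
$S_i^{r-1}$ and the sets it has decoded. If this union has more than $m$
elements there is an \emph{overflow}, and $S_i^r:=S_i^{r-1}$ instead. After
round $m$ the node sends its next carrier $f_i^{m+1}$, and it stores the
word decoded on link $(j,i)$ as $\varphi_{ij}^{m+1}$.

Node $i$ raises its alarm in this stage if
\begin{enumerate}
\item[A1)] $|x_i(0)|>m$; or
\item[A2)] it has an overflow; or
\item[A3)] it receives a waveform with $|y_{ij}|_\infty>m$; or
\item[A4)] on some incoming link, the set decoded in round $m$ has no record
with tag $\theta_i$.
\end{enumerate}
\smallskip

\emph{Stage 3: Alarm propagation ($m$ blocks).}
In each block a node sends $1$ if its alarm is on, and $0$ otherwise. It
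raises its alarm if on some link it decodes $1$ or receives a waveform with
$|y_{ij}|_\infty>m$.
\smallskip

\emph{Stage 4: Update ($2m+1$ slots).}
If its alarm is off, node $i$ \emph{locks}: it replaces $b_i$ by the mean of
the values of the records in $S_i^m$, and enters the next epoch locked.
Otherwise it keeps $b_i$ and enters the next epoch unlocked. In both cases
it moves to $b_i$ at unit speed and rests. There is enough time, since by
A1 the old and new base points of a node that locks lie in $[-m,m]$.
\smallskip

Stages 2 and 3 together have at most $4m^3$ blocks. Epoch $m$ lasts between
$N_m$ and $7m^3N_m$ slots.

\section{Noisy Case}\label{sec:noisy}

Throughout this section $G$ is strongly connected and the nodes run the
protocol of Section~\ref{sec:scheme}. The noiseless case needs no separate
treatment.

\subsection{Verification of the links}

We call the link $(j,i)$ \emph{faulty} in epoch $m$ if
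\begin{enumerate}
\item[F1)] in some block of Stage 2 or 3 we have
$|\omega_{ij}|_\infty\le m+1$ and $|\ip{\omega_{ij}}{h_{f_j}}|\ge a$; or
\item[F2)] $\varphi_{ij}\ne f_j$, and yet the set decoded on this link in
round $m$ has a record with tag $\theta_i$.
\end{enumerate}
The first lemma says that faults are rare, and that errors on the other
links are detected. It needs no bound on the noise.

\begin{lemma}\label{lem:link}
A given link $(j,i)$ is faulty in epoch $m$ with probability at most
$5/m^5$. If it is not faulty, the following hold.
\begin{enumerate}
\item[(a)] If $i$ raises no alarm in Stage 2, then $\varphi_{ij}=f_j$ and
$i$ correctly decodes all bits sent by $j$ in Stage 2.
\item[(b)] If the alarm of $j$ is on at the start of a block of Stage 3, the
alarm of $i$ is on at the end of that block.
\item[(c)] If $\varphi_{ij}=f_j$ and $\delta\le m-1$, then in every block of
Stages 2 and 3 the bit of $j$ is decoded correctly and
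$|y_{ij}|_\infty\le m$.
\end{enumerate}
\end{lemma}

\emph{Proof.} The blocks with $|\omega_{ij}|_\infty\le m+1$ form a
deterministic set. By \eqref{eq:markov} and \eqref{eq:param}, F1 has
probability at most $4m^3(m+1)^2/m^{10}$.

For $\varphi\in\{0,1\}^L$, let $D(\varphi)$ be the set obtained by decoding
the signs of $\ip{\omega_{ij}}{h_\varphi}$ over the blocks of round $m$. The
map $D$ is deterministic. If $\varphi_{ij}\ne f_j$, orthogonality gives
$\ip{y_{ij}}{h_{\varphi_{ij}}}=\ip{\omega_{ij}}{h_{\varphi_{ij}}}$, so the
decoded set is $D(\varphi_{ij})$. The estimate $\varphi_{ij}$ is fixed before
$\theta_i$ is first used, and is therefore independent of it. Since
$D(\varphi_{ij})$ has at most $m$ records, F2 has probability at most
$m2^{-m}$. For $m\ge80$ the two bounds add up to less than $5/m^5$.

Suppose now that the link is not faulty. Consider a block in which $j$ sends
$\beta$, and assume that $\varphi_{ij}=f_j$ and $|y_{ij}|_\infty\le m$. Then
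$|\omega_{ij}|_\infty\le m+1$, and
\[
\ip{y_{ij}}{h_{f_j}}=(-1)^\beta a+\ip{\omega_{ij}}{h_{f_j}}
\]
has the sign $(-1)^\beta$ because F1 fails. So $\beta$ is decoded correctly.

In (a), the two assumptions just made hold because A3, A4 and F2 fail. In
(b), we may suppose that the alarm of $i$ is still off, so that
$\varphi_{ij}=f_j$ by (a). Then either $|y_{ij}|_\infty>m$ or the bit $1$ is
decoded, and both raise the alarm. In (c), we have
$|y_{ij}|_\infty\le a+\delta\le m$. \qedp
\smallskip

Let $H_m$ be the event that in epoch $m$ no link is faulty and the $n$ tags
are distinct. If $n\le m$, then
\begin{equation}\label{eq:H}
\Prob(H_m^c)\le m^2\cdot\frac5{m^5}+m^22^{-m}\le\frac6{m^3}.
\end{equation}

\begin{lemma}\label{lem:lock}
Let $n\le m$ and suppose that $H_m$ holds.
\begin{enumerate}
\item[(a)] If some node raises its alarm in Stage 2, no node locks.
\item[(b)] Otherwise, $\varphi_{ij}^{m+1}=f_j^{m+1}$ on every link at the end
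of Stage 2, and every node that locks obtains $|b_i-x_*|\le2^{-m}$. If
moreover $\delta\le m-1$, every node locks.
\end{enumerate}
\end{lemma}

\emph{Proof.} Every node can be reached from every other by a path of length
at most $n-1<m$. Thus (a) follows from Lemma~\ref{lem:link}(b).

In case (b), Lemma~\ref{lem:link}(a) shows that all estimates
$\varphi^m_{ij}$ and all bits of Stage 2 are correct. This includes the next
carriers. As there is no overflow, each $S_i^m$ consists of the $n$ true
records, which are distinct. Their values are within $2^{-m}$ of the initial
states because A1 fails at every node. If $\delta\le m-1$,
Lemma~\ref{lem:link}(c) shows that no alarm arises in Stage 3 either. \qedp

\subsection{Boundedness of the state trajectories}

\begin{theorem}\label{thm:drift}
Consider the network \eqref{eq:model} on a strongly connected graph, with
the protocol of Section~\ref{sec:scheme}. Fix any initial condition, any
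deterministic noise, bounded or not, and any node $i$. With probability at
least $1-\eps$, inequality \eqref{eq:tube} holds for all $t\ge0$.
\end{theorem}

\emph{Proof.} Let $B_m$ be the event that $i$ locks in epoch $m$ and obtains
$|b_i-x_*|>2^{-m}$. We claim that $\Prob(B_m)\le6/m^3$.

\emph{Case 1: $n\le m$.} The claim follows from \eqref{eq:H} and
Lemma~\ref{lem:lock}.

\emph{Case 2: $n>m$.} By strong connectivity, $G$ contains a tree with $m+1$
nodes whose $m$ links are directed towards the root $i$. Fix such a tree.
Outside an event of probability at most $5/m^4+m^22^{-m}\le6/m^3$, its links
are not faulty and its nodes have distinct tags. Suppose that this holds and
that $i$ locks. The tree has depth at most $m$, so by
Lemma~\ref{lem:link}(b) none of its nodes raised an alarm in Stage 2. Hence
none of them had an overflow, and by Lemma~\ref{lem:link}(a) all sets sent
over its links were decoded correctly. It follows that $S_i^m$ contains the
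$m+1$ records of the tree. This contradicts $|S_i^m|\le m$, and proves the
claim.

Now $\sum_{m\ge m_0}6/m^3\le3/(m_0-1)^2\le1/m_0\le\eps$. If no $B_m$ occurs,
every base point of node $i$ either equals $x_i(0)$ or lies within
$2^{-m_0}\le\eps$ of $x_*$. The state is always within $\eps$ of the segment
between two consecutive base points, which gives \eqref{eq:tube}. \qedp
\smallskip

By a union bound, \eqref{eq:tube} holds for all nodes at once with
probability at least $1-n\eps$.

\subsection{Consensus properties under general noise}

We now assume $\delta<\infty$ and show that the nodes do lock. Let $\ell$ be
the least integer such that, for every link $(j,i)$, there is a path of
length at most $\ell$ from $i$ back to $j$. Thus $\ell\le n-1$, and $\ell=1$
for undirected graphs. Define
\begin{align}
\lambda&:=\frac{\eps}{2d_{max}(\eps+\delta)},\qquad
\nu:=\frac{\eps\lambda^\ell}6,\nonumber\\
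m_1&:=\max\{m_0,\ n,\ \chi_0,\ \delta+1,\ \delta/\nu\}.\label{eq:m1}
\end{align}
These quantities appear only in the analysis.

Let $J_m$ be the event that $|\ip{\omega_{pq}}{h_{g_i}}|\le\nu$ for every
node $i$, every link $(q,p)$ and every block of Stage 1 in epoch $m$. For
$m\ge m_1$ there are at most $2m^4$ such triples, so \eqref{eq:markov} gives
\begin{equation}\label{eq:J}
\Prob(J_m^c)\le\frac{2m^4\delta^2}{N_m\nu^2}\le\frac2{m^6}\le\frac1{m^3}.
\end{equation}

\begin{lemma}\label{lem:acq}
Let $m\ge m_1$. If all nodes enter epoch $m$ unlocked and $J_m$ holds, then
$\varphi_{ij}=f_j$ on every link at the end of Stage 1.
\end{lemma}

\emph{Proof.} The gains in \eqref{eq:relay} depend on the probes. We use
only the bounds $\eps/(\eps+\delta)\le\gamma_p^r\le1$, which always hold by
\eqref{eq:block}. Fix $i$, and for $p\in I$ let
\[
e_p^r:=\ip{v_p^r}{h_{g_i}}+r\nu .
\]
Then $e_p^0\in\{0,\eps\}$ and $e_i^0=\eps$. By \eqref{eq:relay} and $J_m$,
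\begin{align*}
e_p^{r+1}&\ge\frac{\gamma_p^r}{d_p}\sum_{q\in\neigh{p}}
\big(e_q^r-(r+1)\nu\big)+(r+1)\nu\\
&\ge\frac{\gamma_p^r}{d_p}\sum_{q\in\neigh{p}}e_q^r .
\end{align*}
By induction all $e_p^r$ are nonnegative, and
$e_p^{r+1}\ge2\lambda e_q^r$ on every link $(q,p)$.

Let $j\in\neigh{i}$, and take a path from $i$ to $j$ of length
$r\le\ell\le m-1$. Following it gives $e_j^r\ge\eps(2\lambda)^r$. Since
$\sum_{k\ge0}k2^{-k-1}=1$ and $\lambda\le1$, \eqref{eq:echo} yields
\[
\ip{V_j}{h_{g_i}}\ge2^{-r-1}e_j^r-\nu
\ge\frac{\eps\lambda^\ell}2-\nu=2\nu .
\]
When $j$ plays $(-1)^\beta V_j$, the noise changes
$\ip{y_{ij}}{h_{g_i}}$ by at most $\nu$. Its sign is thus $(-1)^\beta$, and
every bit of $f_j$ is decoded correctly. \qedp
\smallskip

We can now prove the main result.

\begin{theorem}\label{thm:conv}
Consider the network \eqref{eq:model} on a strongly connected graph, with
the protocol of Section~\ref{sec:scheme}. Fix any initial condition and any
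bounded deterministic noise. For every integer $M\ge m_1$, with probability
at least $1-4/M^2$,
\begin{equation}\label{eq:err}
|x(t)-x_*\one|_\infty\le2a_m
\end{equation}
for all $m\ge M+2$ and all $t$ in epoch $m$. In particular,
$x(t)\to x_*\one$ almost surely.
\end{theorem}

\emph{Proof.} By \eqref{eq:H} and \eqref{eq:J}, the events $H_m$ and $J_m$
hold for all $m\ge M$, except with probability at most
\[
\sum_{m\ge M}\frac7{m^3}\le\frac7{2(M-1)^2}\le\frac4{M^2}.
\]
Assume that they all hold. Call an epoch \emph{tuned} if $\varphi_{ij}=f_j$
on every link at the start of its Stage 2.

We first show that epoch $M+1$ is tuned, whatever happened earlier. By
Lemma~\ref{lem:lock}, in epoch $M$ either all nodes lock with correct
estimates of the next carriers, or no node locks. In the first case the
nodes keep these estimates. In the second case Lemma~\ref{lem:acq} applies
to epoch $M+1$.

Next, suppose that an epoch $m>M$ is tuned. By Lemma~\ref{lem:link}(c), all
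bits are decoded correctly and A3 does not occur. The sets $S_i^r$ then
contain only true records, so A2 does not occur because $n\le m$. Each
$S_j^{m-1}$ contains all $n$ records, which rules out A4. Finally,
$\chi_0\le m$ rules out A1. By Lemma~\ref{lem:lock}(b), all nodes lock with
$|b_i-x_*|\le2^{-m}$, and epoch $m+1$ is tuned.

By induction, all nodes enter each epoch $m\ge M+2$ locked. In that epoch
they play only waveforms of amplitude at most $a_m$, and their old and new
base points are within $2^{1-m}$ of $x_*$. Since
$2^{1-m}\le m^52^{-m/2}\le a_m$, we obtain \eqref{eq:err}. As $M$ is
arbitrary, \eqref{eq:err} holds almost surely for all large $m$. The last
claim follows because $a_m\le1/m$. \qedp

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:conv}, the following hold.
\begin{enumerate}
\item[(a)] If $L_m=m$, then \eqref{eq:rate} holds almost surely.
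\item[(b)] Let $L_m=\min\{m,\lceil p\log_2m\rceil\}$ with $p\ge12$. Then
almost surely
\[
|x(t)-x_*\one|_\infty=O\big(t^{-(p-10)/(2p+8)}\big).
\]
Moreover, let $\eta\in(0,1)$ and $M=\lceil\max\{m_1,2/\eta\}\rceil$. With
probability at least $1-\eta$, the error is at most $\eta$ for all
$t\ge14(M+1)^{p+4}$.
\end{enumerate}
\end{corollary}

\emph{Proof.} (a) A time $t$ in epoch $m>m_0$ satisfies
\begin{equation}\label{eq:time}
2^{m-1}\le t\le14m^32^m .
\end{equation}
Hence $2a_m\le8m^{13/2}t^{-1/2}$ and $m\le1+\log_2t$, which gives
\eqref{eq:rate}.

(b) Since $N_m\le2m^p$, epoch $m$ ends by time $14m^{p+4}$. For large $m$ we
also have $N_m\ge m^p$, so that $a_m\le m^{5-p/2}$. This gives the rate. The
last claim follows from Theorem~\ref{thm:conv}, because
$2a_m\le2/M\le\eta$ for $m\ge M$, and $4/M^2\le\eta$. \qedp
\smallskip

For undirected graphs, $\delta/\nu=12d_{max}\delta(\eps+\delta)/\eps^2$. The
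time in (b) is then polynomial in $n$, $\delta$, $\chi_0$, $1/\eps$ and
$1/\eta$. For directed graphs our bound is exponential in $\ell$.

\begin{remark}
For $L_m=m$, the rate \eqref{eq:rate} also holds when
$|w(t)|_\infty=o(\log t)$. Indeed, by \eqref{eq:time} the noise in epoch $m$
is then at most $m-1$ for large $m$. Use this bound in place of $\delta$ in
that epoch. Then $1/\nu$ grows polynomially in $m$ while $N_m=2^m$, so
$\Prob(J_m^c)\le1/m^3$ for large $m$. The rest of the proof is unchanged.
This covers a bounded signal plus Gaussian samples of bounded variance that
are independent of the coins, since such samples are almost surely
$O(\sqrt{\log t})$. \qedp
\end{remark}

\section{Limits of Coordination under Bounded Noise}\label{sec:limits}

In this section the protocol is arbitrary. It may depend on $G$, differ from
node to node and use unbounded inputs.

\subsection{Connectivity and randomization}

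Without noise, consensus only requires a node from which all the others can
be reached. Robust consensus requires more.

\begin{theorem}\label{thm:nec}
Suppose that a protocol achieves robust consensus on $G$ in the model
\eqref{eq:model}, with link-dependent noise. Then:
\begin{enumerate}
\item[(a)] $G$ is strongly connected.
\item[(b)] For some initial condition and some almost surely bounded noise
that depends on the coins, two nodes converge almost surely to different
limits.
\item[(c)] The protocol is not deterministic. Moreover, for $c=0$ or $c=1$,
the noiseless trajectory from $c\one$ is nonconstant with positive
probability.
\end{enumerate}
\end{theorem}

\emph{Proof.} For $c\in\{0,1\}$, let $X^c$ be the noiseless trajectory from
$c\one$, regarded as a function of the coins. Almost surely it converges to
$c\one$, and is therefore bounded.

(a) We adapt the symmetrization argument of \cite{BBT}. If $G$ is not
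strongly connected, there is a nonempty proper subset $R\subset I$ that no
link enters from outside. The trajectories $(X_j^c)_{j\in R}$ depend only on
the coins in $R$.

In experiment $c\in\{0,1\}$, the nodes in $R$ start at $c$ and the others at
$0$. Let $\tilde X^{1-c}$ be a copy of $X^{1-c}$ generated with fresh coins.
Set $w_{ij}=\tilde X_j^{1-c}$ on the links with $j\in R$ and $i\notin R$, and
$w_{ij}=0$ elsewhere. This noise is almost surely bounded and independent of
the coins of the network. The nodes in $R$ follow $X^c$, so all nodes must
converge to $c$ almost surely.

The nodes outside $R$ receive from $R$ the signals
$X_j^c+\tilde X_j^{1-c}$. These signals are independent of their own coins,
and have the same joint law in the two experiments. Their trajectories
therefore have the same law in both, which is a contradiction.

(b) Let $c_1=1$ and $c_i=0$ for $i\ne1$. Take $x_i(0)=c_i$ and
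\begin{equation}\label{eq:mask}
w_{ij}=X_j^{c_i}-X_j^{c_j},
\end{equation}
where $X^0$ and $X^1$ are computed with the actual coins. If each node $j$
follows $X_j^{c_j}$, then node $i$ reads $X_j^{c_i}$, exactly as in the
noiseless run from $c_i\one$. By uniqueness of the trajectories,
$x_i=X_i^{c_i}$ for all $i$. Thus $x_i(t)\to c_i$.

(c) If the protocol is deterministic, or if $X^0$ and $X^1$ are almost
surely constant, then \eqref{eq:mask} coincides almost surely with a bounded
deterministic signal. Part (b) then contradicts robust consensus. \qedp
\smallskip

Theorems~\ref{thm:conv} and \ref{thm:nec} give the following
characterization. Part (c) above also shows that the margin $2\eps$ in
\eqref{eq:tube} cannot be replaced by zero with probability one.

\begin{corollary}
In the model of Section~\ref{sec:frame}, some protocol achieves robust
consensus on $G$ if and only if $G$ is strongly connected. In that case the
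limit can be made equal to $x_*$.
\end{corollary}

\subsection{Rate of convergence}

\begin{theorem}\label{thm:lower}
Let $G$ be strongly connected and $\bar\delta>0$. Suppose that a protocol
gives $x(t)\to x_*\one$ almost surely for every initial condition and every
deterministic link-dependent noise with $|w|_\infty\le\bar\delta$. Then, for
some initial condition and some such noise,
\[
\sum_{k\ge0}|x(t_k^1)-x_*\one|^2=\infty\quad\text{almost surely}.
\]
In particular, the error is not $O(t^{-1/2}/\log t)$.
\end{theorem}

\emph{Proof.} We use Hellinger affinities, as in Kakutani's theorem
\cite{Kak}. Let $d=d_1$. Fix a continuously differentiable $\psi\ge0$ on
$\mathbb R^d$, supported in $[-\bar\delta/2,\bar\delta/2]^d$, with
$\int\psi^2=1$. With $C:=\frac12\int|\nabla\psi|^2$, we have
\begin{align}
\rho(e)&:=\int\psi(z-e)\psi(z)\,dz\nonumber\\
&=1-\tfrac12\int\big(\psi(z-e)-\psi(z)\big)^2dz\ge1-C|e|^2 .\label{eq:aff}
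\end{align}

\emph{Step 1: A family of experiments.}
Let $W_0,W_1,\dots$ be independent vectors with density $\psi^2$,
independent of the coins $\xi$. For $c\in[0,\bar\delta/2]$, take $x_1(0)=0$
and $x_j(0)=nc/(n-1)$ for $j\ne1$, so that $x_*=c$. In slot $k$, put the
noise $W_k-c\one$ on the links into node $1$, and no noise elsewhere. Node
$1$ reads
\begin{equation}\label{eq:Z}
Z_k=e_k+W_k,\qquad e_k:=\big(x_j(t_k^1)-c\big)_{j\in\neigh{1}} .
\end{equation}
For fixed $c$, the vector $e_k$ is a function of $\xi,Z_0,\dots,Z_{k-1}$.

The trajectory of node $1$ is a function of $(\xi,Z)$ that does not depend
on $c$. Let $A_c$ be the set of pairs $(\xi,Z)$ for which this trajectory
converges to $c$. The sets $A_c$ are disjoint, and $A_c$ has probability one
in experiment $c$.

Let $Q_T$ be the law under which $\xi,Z_0,Z_1,\dots$ are independent, $\xi$
consists of fair coins, $Z_k$ is standard Gaussian for $k<T$, and $Z_k$ has
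density $\psi^2$ for $k\ge T$. For each $T$, only countably many of the sets
$A_c$ have positive $Q_T$-measure. We can thus fix $c$ with $Q_T(A_c)=0$ for
all $T$.

\emph{Step 2: Truncation.}
Suppose that, in experiment $c$, $\sum_k|e_k|^2$ is finite with probability
$2\alpha>0$. Choose $\eta>0$ with $2C\eta<\alpha^2$, and then $T$ such that
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_{k\ge T}|e_k|^2\le\eta\Big)\ge\alpha .
\end{equation}
Define $e_k':=0$ if $k\ge T$ and $\sum_{r=T}^k|e_r|^2>\eta$, and
$e_k':=e_k$ otherwise. This is again a function of
$\xi,Z_0,\dots,Z_{k-1}$, and $\sum_{k\ge T}|e_k'|^2\le\eta$ identically.

Let $P'$ be the law of $(\xi,Z)$ generated by the recursion \eqref{eq:Z}
with $e_k'$ in place of $e_k$. The two recursions agree on the event in
\eqref{eq:tail}, so $P'(A_c)\ge\alpha$. Let $P''$ be the law obtained by
replacing $e_k$ with $0$ for all $k\ge T$. It is absolutely continuous with
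respect to $Q_T$, so $P''(A_c)=0$.

\emph{Step 3: Comparison.}
The variables $\xi,Z_0,\dots,Z_{T-1}$ have the same law under $P'$ and
$P''$. Given these, $(Z_T,\dots,Z_K)$ has the respective densities
\[
\pi'=\prod_{k=T}^K\psi(z_k-e_k')^2,\qquad\pi''=\prod_{k=T}^K\psi(z_k)^2 .
\]
By \eqref{eq:aff}, $\prod_k\rho(e_k')\ge1-C\eta>0$ identically. Integrating
over $z_K,\dots,z_T$ in turn gives
\[
\int\frac{\sqrt{\pi'\pi''}}{\prod_{k=T}^K\rho(e_k')}=1 .
\]
Hence $\int\sqrt{\pi'\pi''}\ge1-C\eta$. By the Cauchy--Schwarz inequality,
\[
\frac12\int|\pi'-\pi''|
\le\Big(1-\Big(\int\sqrt{\pi'\pi''}\Big)^2\Big)^{1/2}\le\sqrt{2C\eta}.
\]
This holds for every $K$. Approximating $A_c$ by events that involve
finitely many $Z_k$, we obtain
$P'(A_c)-P''(A_c)\le\sqrt{2C\eta}<\alpha$, which contradicts Step 2.

Thus $\sum_k|e_k|^2=\infty$ almost surely. By Fubini's theorem, this remains
true for almost every fixed realization of $W$, and any such realization
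gives the required noise. \qedp

\section{Noise that Reacts to the Network}\label{sec:react}

By Theorem~\ref{thm:nec}(b), some of the coins must be hidden from the
noise. On undirected graphs it suffices to hide the most recent ones. We
call the noise \emph{lagged} if its values in slot $k$ are a function of the
coins used before slot $k-1$. It may then depend on the whole history of the
network up to time $k-1$.

Such a noise can learn the carriers, so we use a variant without them. Take
$L_m=m$ and $\bar a_m:=m^22^{-m/4}\le1/m$. An epoch consists of the $m$
rounds of Stage 2 followed by Stage 4. There are no alarms, and node $i$
updates its base point whenever $|x_i(0)|\le m$.

To send a bit $\beta$, node $j$ acts as follows in each of the $N_m$ pairs
of slots of a block. In the first slot it tosses a fresh sign
$\zeta_j=\pm1$, goes to $b_j+\bar a_m\zeta_j$, and computes the sum $s_j$ of
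its readings. In the second slot it goes to
\[
b_j+(-1)^\beta\,\bar a_m\operatorname{sat}\big(s_j/(2m^2)\big),
\]
where $\operatorname{sat}$ is the projection onto $[-1,1]$. Let $z_{ij}'$ be
the reading of node $i$ in the second slot. Node $i$ decodes $0$ if the sum
of $\zeta_iz_{ij}'$ over the block is positive, and $1$ otherwise.

\begin{theorem}\label{thm:react}
Consider the network \eqref{eq:model} on an undirected connected graph, with
the variant just described. For every initial condition and every lagged
noise bounded by a constant $\delta$, almost surely
\[
|x(t)-x_*\one|_\infty\le t^{-1/4}\log^3t\quad\text{for all large }t .
\]
\end{theorem}

\emph{Proof.} Let $m\ge\max\{m_0,n,\chi_0,\delta+1\}$. All base points lie in
$[-m,m]$, so all readings in a block lie in $[-2m,2m]$. Thus
$|s_j|\le2m^2$, and the saturation is inactive.

Fix a pair of slots, and condition on the tags and on all signs tossed
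before it. This fixes the base points, the bits being sent and the noise in
both slots. Since the graph is undirected, $s_j$ contains the term
$\bar a_m\zeta_i$ for each neighbor $i$. No other term of $z_{ij}'$ depends
on $\zeta_i$. The conditional mean of $\zeta_iz_{ij}'$ is therefore
$(-1)^\beta\mu$, where $\mu:=\bar a_m^2/(2m^2)$.

Each summand lies in an interval of length $4m$. By the Azuma--Hoeffding
inequality, a bit is decoded wrongly with probability at most
\[
\exp\big(-N_m\mu^2/(8m^2)\big)=e^{-m^2/32}.
\]
Hence epoch $m$ has a wrong bit or two equal tags with probability at most
$3m^5e^{-m^2/32}+m^22^{-m}$. By the Borel--Cantelli lemma, almost surely
every late epoch ends with $|b_i-x_*|\le2^{-m}$ for all $i$. The error in
epoch $m$ is then at most $\bar a_m+2^{1-m}\le2\bar a_m$. Since
\eqref{eq:time} still holds, $2\bar a_m\le4m^{11/4}t^{-1/4}$ and the claim
follows. \qedp
\smallskip

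We do not claim the bound \eqref{eq:tube} for this variant.

\section{Conclusions}\label{sec:concl}

For nodes that share a time base and know their own states, bounded link
noise rules out exact consensus by deterministic protocols. With private
coins and exogenous noise, the exact average is reached on every strongly
connected digraph, with the optimal exponent $1/2$ and with no information
about the network or the noise. Strong connectivity is needed because a node
recognizes a genuine signal by finding in it the trace of its own coins.

The constants were chosen to keep the proofs short. The resulting blocks are
far too long for practical use, and we report no simulations. It remains
open whether the common time base can be dropped, whether the transient must
be exponential in $\ell$ on directed graphs, and whether the exponent $1/4$
is optimal for lagged noise.

\appendix[Communication Delays]

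Suppose that node $i$ reads $x_j(t-\tau_{ij}(t))+w_{ij}(t)$, where
$x_j(t):=x_j(0)$ for $t<0$. The delays are deterministic and satisfy
$0\le\tau_{ij}(t)\le\tau_{max}$, with $\tau_{max}$ unknown. We change the
protocol of Section~\ref{sec:scheme} in one respect: the slots of epoch $m$
last $m$ time units. Readings are still taken in the second half of each
slot.

\begin{theorem}
With these delays and this change, Theorem~\ref{thm:conv} holds with $m_1$
replaced by $\max\{m_1,2\tau_{max}+1\}$. If $L_m=m$, the error is almost
surely at most $t^{-1/2}\log^8t$ for all large $t$.
\end{theorem}

\emph{Proof.} Let $m\ge2\tau_{max}+1$. A reading in epoch $m$ refers to an
instant at least $m/2-\tau_{max}\ge\frac12$ after the start of the slot.
During a block the sender is at rest by then, so \eqref{eq:block} holds in
this epoch.

Lemmas~\ref{lem:link}--\ref{lem:acq} use \eqref{eq:block} only in the epoch
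under consideration. About the past, they use only that $\varphi_{ij}^m$ is
independent of $\theta_i^m$, which remains true. The proof of
Theorem~\ref{thm:conv} makes no assumption on the epochs before $M$, and
thus applies unchanged. For $L_m=m$, the upper bound in \eqref{eq:time}
becomes $14m^42^m$. Hence $2a_m\le8m^7t^{-1/2}$, which gives the rate. \qedp
\smallskip

For the same reason, Theorem~\ref{thm:drift} remains valid if
$m_0\ge2\tau_{max}+1$. We do not claim it for longer delays.

\end{document}
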